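\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\perr}{p_{\mathrm{err}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}

\title{Short Proofs of the Sample-Size Limits of\\
Graphical Model Selection for Gaussian Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two theorems of Hannak, Jung and Goertz concern the recovery of the conditional
independence graph (CIG) of a $p$-dimensional stationary Gaussian process whose
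edges have partial coherence at least $\rho$. A sample size of order
$\rho^{-2}\log p$ is necessary for every selection scheme, and it is sufficient
for a thresholding scheme when the process is filtered white noise with a CIG of
maximum degree one. We give short and complete proofs of both theorems, with the
stated constants. The first proof applies the Cauchy--Schwarz inequality to two
white processes. The second is a single Chernoff bound in the time domain. Each
reduces to a one-dimensional Gaussian integral. The proofs also yield a strong
converse and, for a larger threshold, a better dependence on the spectral bound.
\end{abstract}

\section{Introduction}

Let $\bx[n]=(x_1[n],\ldots,x_p[n])^T$, $n\in\mathbb{Z}$, be a stationary Gaussian
time series. Its conditional independence graph (CIG) joins two components when
they remain dependent given all the others \cite{Dahlhaus}. We ask how long the
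series must be observed before this graph can be identified.

For independent samples, Wang, Wainwright and Ramchandran \cite{WWR} obtained
lower bounds on the sample size. Hannak, Jung and Goertz \cite{HJG} carried one
of them over to time series and matched its order on a subclass of processes.
Their lower bound uses Fano's inequality, an entropy bound on mutual information,
the spectrum of an averaged covariance matrix, and a log-determinant estimate
from a thesis. Their upper bound uses a block-circulant diagonalization and a
tail inequality from a technical report.

Later papers refer to these results \cite{Jung,TAJ}, but we know of no later
proof of them. The usual approach to such lower bounds is still Fano's inequality
with a Kullback--Leibler estimate; see \cite{SC} for a survey and \cite{SWMM} for
a recent use with dependent data. The closest work on the upper bound is that of
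Basu and Michailidis \cite[Prop.~2.4]{BM}. They control a sample covariance by
splitting it into three quadratic forms and applying the Hanson--Wright
inequality to each, which leaves the constant unspecified.

We prove both theorems of \cite{HJG} without these tools. For the lower bound, we
run the given scheme on pure noise, find the one-edge graph that it is least
likely to return, and plant that edge. Only two distributions then need to be
compared. For the upper bound, we observe that the test statistic is a quadratic
form bounded pointwise by the energy of the two components involved. This bounds
all its eigenvalues at once, whatever the filter is and whether or not the edge
is present.

The elementary ingredients are known. The second-moment substitute for Fano's
inequality appears in \cite[Example~II.8]{Gun}; see also \cite[Thm.~2.6]{Tsy} and
\cite{VJ}, where such bounds are used for strong converses. The second moment we
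need goes back to Pearson \cite{Pearson}. The covariance bound \eqref{eq:toep} is
classical (see \cite[Prop.~2.3]{BM}), as are the Chernoff method for weighted
chi-squares \cite{LM} and the thresholding of sample covariances \cite{BL}. Our
contribution is the reduction of the two theorems to these few facts, each of
which is proved where it is used.

Section~\ref{sec:problem} fixes the model, Section~\ref{sec:results} states the
two theorems, and Section~\ref{sec:proofs} proves them.

\textbf{Notation.} We write $[p]=\{1,\ldots,p\}$, $\be_r$ for the $r$th unit
vector, and $\|\cdot\|$ for the Euclidean norm. The symbol $\preceq$ denotes the
positive semidefinite order. Logarithms are natural unless a base is shown.

\section{Problem Formulation}\label{sec:problem}

The process $\bx[n]$ is real, zero-mean, stationary and Gaussian, with summable
autocorrelation $\mathbf{R}[m]=\E\,\bx[m]\bx^T[0]$. Its spectral density matrix
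(SDM) $\bS(\theta)=\sum_m\mathbf{R}[m]e^{-j2\pi\theta m}$ satisfies
\begin{equation}\label{eq:B}
\bI\preceq\bS(\theta)\preceq B\,\bI\qquad\text{for all }\theta\in[0,1).
\end{equation}
The partial coherence of two distinct nodes $r,s\in[p]$ is
\[
\rho_{rs}=\left(\int_0^1
\frac{|(\bS^{-1}(\theta))_{rs}|^2}
{(\bS^{-1}(\theta))_{rr}\,(\bS^{-1}(\theta))_{ss}}\,d\theta\right)^{1/2},
\]
and $\{r,s\}$ is an edge of the CIG $\G$ exactly when $\rho_{rs}>0$.

Let $p\ge2$, $d\ge1$ and $0<\rho<1$. The class $\M(p,d,\rho)$ consists of the
processes satisfying \eqref{eq:B} whose CIG has all degrees at most $d$ and has
$\rho_{rs}\ge\rho$ on every edge. (In \cite{HJG}, $d$ and $\rho$ are written
$d_{\max}$ and $\rho_{\min}$.) A selection scheme $\widehat\G$ computes a graph
from $\mathbf{X}=(\bx[1],\ldots,\bx[N])$. Its worst-case error probability is
\[
\perr=\sup_{\M(p,d,\rho)}\Pr\{\widehat\G(\mathbf{X})\ne\G\}.
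\]
Selection is asymptotically reliable along a sequence of problem parameters if
there are schemes with $\perr\to0$.

\section{Main Results}\label{sec:results}

\subsection{Necessary Condition for Reliable Selection}

The first theorem contains \cite[Thm.~3.1]{HJG}.

\begin{theorem}\label{thm:nec}
Let $B\ge(1+\rho)/(1-\rho)$. Every selection scheme satisfies
\begin{equation}\label{eq:converse}
(1-\perr)^2\le\binom p2^{-1}(1-\rho^2)^{-N},
\end{equation}
even if $\M(p,d,\rho)$ is restricted to its white processes. In particular, for
$\rho\le1/4$, asymptotically reliable selection requires
\begin{equation}\label{eq:nec}
N>\frac{\log_2\binom p2-1}{4\rho^2},
\end{equation}
since whenever \eqref{eq:nec} fails we have $\perr\ge1-(p(p-1))^{-1/4}$.
\end{theorem}

Condition \eqref{eq:nec} implies the same condition with the natural logarithm.
The last assertion is a strong converse: below the bound, the error probability
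tends to one as $p\to\infty$.

For $\rho\le1/4$, the hypothesis on $B$ covers every $B\ge5/3$, including the
value $B=3$ used in \cite{HJG}. In fact it holds whenever some process in the
class has an edge. To see this, take a $2\times2$ principal submatrix of
$\bS^{-1}(\theta)$ with diagonal entries $a,b$ and off-diagonal modulus
$\kappa\sqrt{ab}$, where $\kappa\ge\rho$. For a suitable $|\omega|=1$, its
quadratic form takes the values $2(1\pm\kappa)$ on the vectors
$(a^{-1/2},\pm\omega b^{-1/2})$. These have equal length, so
$(1+\kappa)/(1-\kappa)\le B$.

\subsection{Sufficient Condition for Reliable Selection}

As in \cite{HJG}, we now take $d=1$ and consider filtered white noise
\begin{equation}\label{eq:filter}
\bx[n]=\sum_{m=0}^{K-1}h[m]\,\mathbf{w}[n-m],
\end{equation}
where the $\mathbf{w}[n]$ are i.i.d.\ $\mathcal{N}(\mathbf{0},\bC)$ and $h$ is a
real scalar filter with $\sum_m h[m]^2=1$.

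The scheme of \cite{HJG} reflects the samples $\bx[1],\ldots,\bx[N+1]$ to form
\[
(\tilde\bx[1],\ldots,\tilde\bx[2N])
=(\bx[1],\ldots,\bx[N],\bx[N+1],\bx[N],\ldots,\bx[2]).
\]
It then computes, for $f\in[2N]$ and $r\ne s$,
\[
\hat\bx[f]=\frac1{\sqrt{2N}}\sum_{n=1}^{2N}\tilde\bx[n]\,e^{-j\pi(f-1)(n-1)/N},
\qquad
Z_{rs}=\sum_{f=1}^{2N}\hat x_r[f]\,\hat x_s[f].
\]
For each node $r$ it finds an $s\ne r$ maximizing $|Z_{rs}|$. It reports the
neighborhood $\{s\}$ if $|Z_{rs}|\ge\eta$, and the empty neighborhood otherwise.
The second theorem contains \cite[Thm.~3.2]{HJG}.

\begin{theorem}\label{thm:suf}
Let $\eta=N\tau$ with $0<\tau\le\rho$. For every process in $\M(p,1,\rho)$ of the
form \eqref{eq:filter}, the probability that the scheme reports some neighborhood
incorrectly is at most
\begin{equation}\label{eq:achieve}
p(p-1)\exp\left(-\frac{N\tau^2}{32B^2}\right).
\end{equation}
In particular, for $\rho/B\le\tau\le\rho$ this probability is at most $\delta$
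whenever
\begin{equation}\label{eq:suf}
N>\frac{32B^4}{\rho^2}\log\frac{2p^2}{\delta}.
\end{equation}
For $\tau=\rho$, the factor $B^4$ may be replaced by $B^2$.
\end{theorem}

\textbf{Discussion.} The threshold printed in \cite{HJG} is $\rho/(2B)$. It has
to be read as a threshold for $Z_{rs}/(2N)$, since $Z_{rs}$ fluctuates on the
scale $\sqrt N$ even for independent white components. It is therefore the case
$\tau=\rho/B$. The restriction $K<N/4$ imposed there is not needed.

Our proofs also bypass two gaps in the sketches of \cite{HJG}. The mutual
information bound obtained there is $16N\rho^2$, which gives \eqref{eq:nec} only
with $16$ in place of $4$. Also, the covariance of the reflected samples need not
be block circulant. For white noise and $N\ge2$, the vectors $\tilde\bx[2N]$ and
$\tilde\bx[2]$ are equal, whereas $\tilde\bx[1]$ and $\tilde\bx[3]$ are
independent.

\section{Proofs}\label{sec:proofs}

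Both proofs use two identities. The first is the Gaussian integral: for
$g\sim\mathcal{N}(0,1)$,
\begin{equation}\label{eq:gauss}
\E\,e^{ag^2}=(1-2a)^{-1/2}\qquad(a<1/2).
\end{equation}
For the second, suppose that $\bS(\theta)$ is a positive scalar function times a
fixed matrix $\bC$ which, after relabeling the nodes, is block diagonal with
blocks of size at most two. Inverting the blocks gives
\begin{equation}\label{eq:blocks}
\rho_{rs}=\frac{|C_{rs}|}{\sqrt{C_{rr}C_{ss}}}\qquad(r\ne s).
\end{equation}

\subsection{Proof of Theorem \ref{thm:nec}}

Fix a scheme, and put $M=\binom p2$ and $\sigma^2=1/(1-\rho)$. Let $P_0$ be the
law of $\mathbf{X}$ for white noise with covariance $\sigma^2\bI$. There are $M$
graphs with exactly one edge, so under $P_0$ the scheme returns one of them with
probability at most $1/M$. Let $\{r,s\}$ be its edge, and let $A$ be the event
that this graph is returned.

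Let $P_1$ be the law of $\mathbf{X}$ for white noise with covariance, and hence
SDM,
\begin{equation}\label{eq:plant}
\sigma^2\bigl(\bI+\rho\,\be_r\be_s^T+\rho\,\be_s\be_r^T\bigr).
\end{equation}
The extreme eigenvalues are $\sigma^2(1-\rho)=1$ and $\sigma^2(1+\rho)\le B$. By
\eqref{eq:blocks}, the only edge is $\{r,s\}$, and $\rho_{rs}=\rho$. Thus the
process lies in $\M(p,d,\rho)$, and $P_1(A)\ge1-\perr$. With $L=dP_1/dP_0$, the
Cauchy--Schwarz inequality gives
\[
(1-\perr)^2\le\bigl(\E_0[1_AL]\bigr)^2\le P_0(A)\,\E_0L^2\le\frac{\E_0L^2}{M}.
\]

To find $\E_0L^2$, replace each pair $x_r[n],x_s[n]$ by the coordinates
$(x_r[n]\pm x_s[n])/(\sigma\sqrt2)$. All coordinates are now independent under
both laws. The $2N$ new ones have variance $1$ under $P_0$ and variance
$v=1\pm\rho$ under $P_1$, while the others have the same law under both. By
\eqref{eq:gauss}, each new coordinate contributes to $\E_0L^2$ the factor
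\[
\E\bigl[v^{-1}e^{(1-1/v)g^2}\bigr]=\bigl(v(2-v)\bigr)^{-1/2}=(1-\rho^2)^{-1/2}.
\]
Hence $\E_0L^2=(1-\rho^2)^{-N}$, which proves \eqref{eq:converse}.

Finally, $4^{-u}\le1-u$ on $[0,1/2]$ by convexity. If $\rho\le1/4$ and
\eqref{eq:nec} fails, then $(1-\rho^2)^{-N}\le4^{N\rho^2}\le(M/2)^{1/2}$, and
\eqref{eq:converse} gives $1-\perr\le(2M)^{-1/4}$. \qed

\subsection{Proof of Theorem \ref{thm:suf}}

Fix $r\ne s$. The periodic extension of $\tilde\bx$ is real and even about $n=1$,
so $\hat\bx[f]$ is real. Parseval's identity therefore gives
\begin{equation}\label{eq:time}
Z_{rs}=x_r[1]x_s[1]+2\sum_{n=2}^{N}x_r[n]x_s[n]+x_r[N+1]x_s[N+1].
\end{equation}
Let $\by$ be the vector of the $2N+2$ scalar samples in this formula, and let
$\bSig$ be its covariance matrix. Then
\begin{equation}\label{eq:toep}
\bI\preceq\bSig\preceq B\,\bI.
\end{equation}
Indeed, a finite real linear combination $\sum_n\bb[n]^T\bx[n]$ has variance
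$\int_0^1\hat\bb(\theta)^H\bS(\theta)\hat\bb(\theta)\,d\theta$, where
$\hat\bb(\theta)=\sum_n\bb[n]e^{-j2\pi\theta n}$. By \eqref{eq:B} and Parseval's
identity, this lies between $\sum_n\|\bb[n]\|^2$ and $B\sum_n\|\bb[n]\|^2$.

\medskip\noindent\textbf{I. The mean.}
By \eqref{eq:filter}, $\mathbf{R}[0]=\bC$ and $\bS(\theta)=|H(\theta)|^2\bC$,
where $H$ is the frequency response of $h$. Since all degrees are at most one,
$\bC^{-1}$ is block diagonal with blocks of size at most two, and so is $\bC$.
Now $\E Z_{rs}=2NC_{rs}$ by \eqref{eq:time}, and $C_{rr},C_{ss}\ge1$ by
\eqref{eq:toep}. Hence \eqref{eq:blocks} gives
\[
|\E Z_{rs}|\ge2N\rho\ge2\eta\quad\text{on edges},
\qquad \E Z_{rs}=0\quad\text{on non-edges}.
\]
If $|Z_{rs}-\E Z_{rs}|<\eta$ for all pairs, then $|Z_{rs}|>\eta$ on edges and
$|Z_{rs}|<\eta$ on non-edges, so every reported neighborhood is correct.

\medskip\noindent\textbf{II. The deviation.}
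Write $\by=\bSig^{1/2}\bg$ with $\bg$ standard Gaussian. Then $Z_{rs}$ is a
quadratic form in $\bg$. By \eqref{eq:time}, the inequality $2|uv|\le u^2+v^2$
and \eqref{eq:toep}, it satisfies
\[
|Z_{rs}|\le\|\by\|^2\le B\|\bg\|^2\qquad\text{for every value of }\bg.
\]
Its eigenvalues $\lambda_k$ therefore lie in $[-B,B]$. After rotating $\bg$ to
the principal axes,
\[
Z_{rs}-\E Z_{rs}=\sum_{k=1}^{2N+2}\lambda_k(g_k^2-1)
\]
with independent standard Gaussians $g_k$. For $|a|\le1/4$, \eqref{eq:gauss}
gives
\[
\log\E\,e^{a(g^2-1)}=\sum_{i\ge2}\frac{(2a)^i}{2i}\le\frac{a^2}{1-2|a|}\le2a^2.
\]
Take $t=\tau/(16B^2)$, so that $|t\lambda_k|\le1/4$. Since $2N+2\le4N$, Markov's
inequality applied to $e^{\pm t(Z_{rs}-\E Z_{rs})}$ yields
\[
\Pr\{|Z_{rs}-\E Z_{rs}|\ge N\tau\}
\le2\exp\bigl(-tN\tau+8NB^2t^2\bigr)
=2\exp\left(-\frac{N\tau^2}{32B^2}\right).
\]
Summing over the $\binom p2$ pairs proves \eqref{eq:achieve}. The remaining
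assertions follow by substituting $\tau\ge\rho/B$ and $\tau=\rho$. \qed

\section{Conclusions}

Both sample-size bounds of \cite{HJG} reduce to the Gaussian integral
\eqref{eq:gauss}, through the Cauchy--Schwarz inequality in one direction and
Markov's inequality in the other. The fluctuations of the statistic are
controlled by \eqref{eq:toep} alone, which explains why the filter length does
not appear in \eqref{eq:suf}.

The filter model is used only to make every edge visible at lag zero, and some
restriction on the lags is unavoidable. Delaying component $s$ of the process
\eqref{eq:plant} by $N$ steps changes neither the eigenvalues of the SDM nor the
partial coherences, yet it gives $\mathbf{X}$ the law $P_0$ of pure noise. This is
why Theorem~\ref{thm:nec} is stated for white processes: it then applies to the
filter model and under any upper bound on the correlation width.

\end{document}
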